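# A Fixed Point Proof of M-stationarity for Nonsmooth Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite-dimensional mathematical program with equilibrium constraints (MPEC) in complementarity form, with locally Lipschitz data. Movahedian and Nobakhtian showed that its local minimizers are M-stationary with respect to the Michel-Penot subdifferential: in Fritz John form under the distance intersection property, and in Karush-Kuhn-Tucker form under MPEC-calmness. We obtain both results from one application of Brouwer's theorem, without subdifferential calculus or normal cones. The proof shows that the Fritz John form needs no constraint qualification. Separately, we give a direct proof of their auxiliary multiplier rule for the linear subdifferential, under the distance intersection property.

*Keywords:* Complementarity constraints, M-stationarity, Michel-Penot subdifferential, Brouwer's theorem

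*Mathematics Subject Classification:* 90C33, 90C46, 49J52

## 1. Introduction

A mathematical program with equilibrium constraints (MPEC), in complementarity form, is a problem
$$
\min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad G(z)\ge0,\quad H(z)\ge0,\quad G(z)^TH(z)=0. \tag{1}
$$
Here $f,g,h,G,H$ map $\mathbb R^n$ to $\mathbb R,\mathbb R^m,\mathbb R^p,\mathbb R^l,\mathbb R^l$, respectively. A standard necessary condition for (1) is M-stationarity, developed by Outrata [13], Ye [16], and Flegel and Kanzow [3].

Several simple approaches to this condition are known. Kanzow and Schwartz [8] gave a penalty proof for continuously differentiable data, and Ye and Zhang [17] extended their results to Lipschitz data. Harder [5] gave an elementary proof for differentiable data under a Guignard-type qualification. For Lipschitz data, the usual penalty argument leads to the limiting subdifferential, which can be larger than the Michel-Penot subdifferential. For $z^2\sin(1/z)$ at $0$, the first is $[-1,1]$ and the second is $\{0\}$.

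Ioffe [7] proved a Michel-Penot multiplier rule for Lipschitz equalities and inequalities with a convex set constraint. The complementarity set, however, is not convex. Movahedian and Nobakhtian [11] established Michel-Penot M-stationarity for (1) with locally Lipschitz data. They obtained the Fritz John form under the distance intersection property (DIP) [11, Theorem 5.3], and the Karush-Kuhn-Tucker form under MPEC-calmness [11, Theorem 5.8]. Their proofs pass through a multiplier rule for Treiman's linear subdifferential [14, 15]. They use its sum, maximum, chain and scalarization rules, estimates for normals to level sets and intersections, and the formula for the limiting normal cone to the complementarity set.

In this paper both forms are proved by a single short argument, and (DIP) is removed from the first. To each trial multiplier we attach a point near the minimizer and an explicit vector of complementary slacks. Brouwer's theorem gives a multiplier aligned with the resulting constraint residual. Minimality then forces two nonpositive quantities to vanish in the limit. One gives the Lagrange inclusion, and the other gives all the sign conditions. Apart from Brouwer's theorem, we need only elementary convexity and compactness.

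Some of these ideas have precedents. Halkin [4] used Brouwer's theorem to prove multiplier rules without continuous differentiability. Our self-map of the ball is modelled on Nash's map [12]. Our proof yields a one-sided sharpening of the M-stationary sign condition. Conditions of this kind are due to Harder [6], who obtained them for differentiable data under a Guignard-type qualification, using the Poincaré-Miranda theorem. To our knowledge, the argument given here and the removal of (DIP) are new.

Section 2 recalls the Michel-Penot subdifferential, and Section 3 states the two constraint qualifications of [11]. Section 4 contains the main theorem, its proof and an example. Section 5, which the main theorem does not use, gives a direct proof of the auxiliary rule [11, Theorem 3.8].

## 2. Preliminaries

All norms are Euclidean, and $d_C$ is the distance function of a set $C$. For $a\in\mathbb R$ we write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

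**Definition 2.1 ([10]).** Let $\varphi:\mathbb R^n\to\mathbb R$ be Lipschitz near $z$. Its Michel-Penot derivative and subdifferential at $z$ are
$$
\varphi^\diamond(z;d)=\sup_{u\in\mathbb R^n}\limsup_{t\downarrow0}\frac{\varphi(z+tu+td)-\varphi(z+tu)}{t},
$$
$$
\partial_\diamond\varphi(z)=\{\xi:\langle\xi,d\rangle\le\varphi^\diamond(z;d)\ \text{for all }d\in\mathbb R^n\}.
$$

The function $\varphi^\diamond(z;\cdot)$ is finite and sublinear. Hence $\partial_\diamond\varphi(z)$ is nonempty, compact and convex, with support function $\varphi^\diamond(z;\cdot)$; see [1, Section 6.1]. The substitution $u\mapsto u+d$ shows that $\partial_\diamond(-\varphi)(z)=-\partial_\diamond\varphi(z)$. Taking $u=0$ in the definition, for $\varphi$ or for $-\varphi$, therefore gives
$$
\limsup_{t\downarrow0}\ c\,\frac{\varphi(z+td)-\varphi(z)}{t}\ \le\max_{\xi\in c\,\partial_\diamond\varphi(z)}\langle\xi,d\rangle
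\qquad(c\in\mathbb R,\ d\in\mathbb R^n). \tag{2}
$$

**Theorem 2.2 (Brouwer).** *Every continuous map of the closed unit ball of $\mathbb R^N$ into itself has a fixed point.*

## 3. Constraint qualifications

Put $N=m+p+2l$ and $F=(g,h,-G,-H):\mathbb R^n\to\mathbb R^N$. Define
$$
\mathcal C=\{(\xi,\eta)\in\mathbb R^l_+\times\mathbb R^l_+:\xi^T\eta=0\},\qquad
S=\mathbb R^m_+\times\{0\}^p\times\mathcal C .
$$
A point $z$ is feasible for (1) exactly when $F(z)+s=0$ for some slack vector $s\in S$.

**Definition 3.1 ([3, 11]).** Problem (1) is *MPEC-calm* at a feasible point $z^*$ if there are $\varepsilon,\mu>0$ such that
$$
f(z^*)\le f(z)+\mu\|y\|
$$
whenever $\|z-z^*\|<\varepsilon$, $\|y\|<\varepsilon$, and $F(z)+s=y$ for some $s\in S$.

This is [11, Definition 5.5], with the signs of the perturbations of $g$ and $h$ reversed.

**Definition 3.2 ([11]).** Closed sets $C_1,\dots,C_k$ with intersection $C$ satisfy (DIP) at $\bar x\in C$ if there is $\kappa>0$ such that $d_C\le\kappa\max_j d_{C_j}$ near $\bar x$.

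In [11, Theorem 5.3], (DIP) is imposed at $(z^*,G(z^*),H(z^*))$ on the following subsets of $(z,\xi,\eta)$-space:
$$
\{h_j(z)=0\},\qquad\{G_i(z)=\xi_i\},\qquad\{H_i(z)=\eta_i\},\qquad\mathbb R^n\times\mathcal C, \tag{3}
$$
where $1\le j\le p$ and $1\le i\le l$. We shall not need this assumption.

## 4. M-stationary necessary conditions

For a feasible point $z^*$, partition the complementarity indices into
$$
\alpha=\{i:H_i(z^*)>0\},\qquad\beta=\{i:G_i(z^*)=H_i(z^*)=0\},\qquad\gamma=\{i:G_i(z^*)>0\}.
$$

**Definition 4.1 ([11]).** The point $z^*$ is *M-stationary* if there are $\lambda^f\ge0$ and $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)\in\mathbb R^N$, not both zero, such that
$$
0\in\lambda^f\partial_\diamond f(z^*)+\sum_{i=1}^m\lambda_i^g\partial_\diamond g_i(z^*)+\sum_{j=1}^p\lambda_j^h\partial_\diamond h_j(z^*)-\sum_{i=1}^l\big[\lambda_i^G\partial_\diamond G_i(z^*)+\lambda_i^H\partial_\diamond H_i(z^*)\big], \tag{4}
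$$
and
$$
\begin{gathered}
\lambda^g\ge0,\qquad g(z^*)^T\lambda^g=0,\qquad\lambda^G_\gamma=0,\qquad\lambda^H_\alpha=0,\\
(\lambda_i^G>0\text{ and }\lambda_i^H>0)\quad\text{or}\quad\lambda_i^G\lambda_i^H=0\qquad(i\in\beta).
\end{gathered} \tag{5}
$$

**Theorem 4.2.** *Let $z^*$ be a local minimizer of* (1)*, and let all the data be Lipschitz near $z^*$.*

(a) *The point $z^*$ is M-stationary.*

(b) *If* (1) *is MPEC-calm at $z^*$, then $z^*$ is M-stationary with $\lambda^f=1$.*

**Proof.** Delete the inactive inequalities $g_i\le0$. Replace the $i$th complementarity condition by the equation $-G_i=0$ if $i\in\alpha$, and by $-H_i=0$ if $i\in\gamma$. The deleted functions keep their strict signs near $z^*$, so the reduced problem inherits local minimality and calmness (extend its perturbations by zeros). Its multipliers, extended by zeros, are multipliers for (1). After subtracting a constant from $f$, we may therefore assume that
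$$
f(z^*)=0,\qquad F(z^*)=0.
$$
Let $\mathbb B$ be the closed unit ball of $\mathbb R^N$. For $\lambda\in\mathbb B$ put
$$
\theta(\lambda)=1-\|\lambda\|\ \text{ in case (a)},\qquad\theta(\lambda)=1/\mu\ \text{ in case (b)},
$$
where $\mu$ is the calmness constant.

*Step 1: The slacks.* Define $s(\lambda)=(s^g,0,s^G,s^H)$ by
$$
s_i^g=(\lambda_i^g)^-,\qquad s_i^G=(\lambda_i^G)^-,\qquad s_i^H=(\lambda_i^G)^+(\lambda_i^H)^- .
$$
This map is continuous, and it takes values in $S$ because $a^-a^+=0$. Moreover,
$$
\langle\lambda,s(\lambda)\rangle=-\sum_i\big((\lambda_i^g)^-\big)^2-\sum_i\Big[\big((\lambda_i^G)^-\big)^2+(\lambda_i^G)^+\big((\lambda_i^H)^-\big)^2\Big]\le0. \tag{6}
$$
If equality holds, then $\lambda^g\ge0$, $\lambda^G\ge0$, and $\lambda_i^H\ge0$ whenever $\lambda_i^G>0$. Thus equality in (6) implies (5).

*Step 2: The direction.* Let $v(\lambda)$ be the unique point of least norm in the compact convex set
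$$
D(\lambda)=\theta(\lambda)\,\partial_\diamond f(z^*)+\sum_{i=1}^N\lambda_i\,\partial_\diamond F_i(z^*).
$$
The projection inequality gives
$$
\max_{\xi\in D(\lambda)}\langle\xi,-v(\lambda)\rangle=-\|v(\lambda)\|^2. \tag{7}
$$
The map $v$ is bounded on $\mathbb B$. To see that it is continuous, let $\lambda^k\to\lambda$. By compactness, every cluster point of $v(\lambda^k)$ lies in $D(\lambda)$. Keeping the subgradients that represent $v(\lambda)$ and changing only their coefficients, we obtain points of $D(\lambda^k)$ that tend to $v(\lambda)$. So every cluster point has norm at most $\|v(\lambda)\|$, and hence equals $v(\lambda)$.

*Step 3: The fixed point.* For small $t>0$, the function
$$
w_t(\lambda)=\frac{F(z^*-tv(\lambda))}{t}+s(\lambda)
$$
is continuous on $\mathbb B$. It is bounded independently of $t$, since $F$ is Lipschitz and $F(z^*)=0$. The map
$$
\lambda\longmapsto\frac{\lambda+w_t(\lambda)}{1+\|w_t(\lambda)\|}
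$$
sends $\mathbb B$ into itself, so it has a fixed point $\lambda^t$. Write $w^t=w_t(\lambda^t)$ and $z^t=z^*-tv(\lambda^t)$. The fixed point equation says that $w^t=\|w^t\|\lambda^t$. Hence $w^t=0$ or $\|\lambda^t\|=1$, and in both cases $\|w^t\|=\langle\lambda^t,w^t\rangle$.

We claim that for all small $t$,
$$
0\le\theta(\lambda^t)\frac{f(z^t)}t+\|w^t\|. \tag{8}
$$
Note that $F(z^t)+ts(\lambda^t)=tw^t$ and $ts(\lambda^t)\in S$. In case (b), (8) is therefore the calmness inequality with $y=tw^t$. In case (a), either $w^t=0$, so that $z^t$ is feasible and $f(z^t)\ge0$, or $\|\lambda^t\|=1$, so that $\theta(\lambda^t)=0$. This proves (8).

*Step 4: The limit.* Substituting $\|w^t\|=\langle\lambda^t,w^t\rangle$ in (8), we get
$$
0\le\theta(\lambda^t)\frac{f(z^t)}t+\sum_{i=1}^N\lambda_i^t\frac{F_i(z^t)}t+\langle\lambda^t,s(\lambda^t)\rangle .
$$
Let $t\downarrow0$ along a sequence for which $\lambda^t\to\lambda\in\mathbb B$. Then $z^t=z^*-tv(\lambda)+o(t)$. Since the data are Lipschitz and vanish at $z^*$, replacing $\lambda^t$ by $\lambda$ and $z^t$ by $z^*-tv(\lambda)$ changes the right side by $o(1)$. Now (2) and (7) yield
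$$
0\le-\|v(\lambda)\|^2+\langle\lambda,s(\lambda)\rangle .
$$
Both terms are nonpositive, so both vanish. The first gives $0\in D(\lambda)$, which is (4) with $\lambda^f=\theta(\lambda)$. The second gives (5), by Step 1.

In case (a), $\lambda^f+\|\lambda\|=1$, so the multipliers are not all zero. In case (b), multiplying them by $\mu$ gives $\lambda^f=1$. □

**Remark 4.3.** Part (a) contains Theorems 5.3 and 5.4 of [11], and part (b) contains Theorems 5.7 and 5.8. The proof also gives $\lambda_i^G\ge0$ for $i\in\beta$, which is the one-sided sharpening mentioned in the introduction.

The next example is covered by Theorem 4.2(a), although it satisfies neither qualification of Section 3.

**Example 4.4.** Let $\varphi(y)=y^2(2+\sin(1/y))$, with $\varphi(0)=0$. This function is locally Lipschitz and $\partial_\diamond\varphi(0)=\{0\}$. On $\mathbb R^2$ take
$$
f(x,y)=y,\qquad G(x,y)=x-\varphi(y),\qquad H(x,y)=-x-\varphi(y).
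$$
Since $G+H=-2\varphi(y)$, only the origin is feasible. For $t>0$, the point $(x,y,\xi,\eta)=(0,t,0,0)$ lies within $3t^2$ of each set in (3), but at distance $t$ from their intersection. So (DIP) fails.

Conditions (4) and (5) have nonzero solutions, namely the positive multiples of $(\lambda^f,\lambda^G,\lambda^H)=(0,1,1)$. Since all of them have $\lambda^f=0$, Theorem 4.2(b) shows that MPEC-calmness fails too.

## 5. The multiplier rule for the linear subdifferential

The preceding proof bypasses [11, Theorem 3.8]. Since that rule is of independent interest, we also prove it from the definitions. We combine penalization, as in McShane [9], with the standard decoupling of variables (see [2]).

**Definition 5.1 ([14, 15]).** Let $\varphi$ be Lipschitz near $\bar x$, and let $U$ be a closed set containing $\bar x$.

The *linear subdifferential* $\partial_l\varphi(\bar x)$ is the closure of the set of limits of sequences $v^k$ of the following two kinds. Either all $v^k$ are proximal subgradients of $\varphi$ at $\bar x$, or there are $x^k\to\bar x$ with $\rho_k=\|x^k-\bar x\|>0$, and constants $M,\delta>0$, such that
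$$
\varphi(x^k+d)-\varphi(x^k)\ge\langle v^k,d\rangle-M\|d\|^2/\rho_k\qquad(\|d\|<\delta\rho_k).
$$

The *linear normal cone* $N_l(U;\bar x)$ is defined in the same way. Here either all $v^k$ are proximal normals to $U$ at $\bar x$, or the closed ball with center $x^k+\delta\rho_kv^k$ and radius $\delta\rho_k\|v^k\|$ meets $U$ exactly at $x^k$.

Take $\bar x=0$ and fix $c>0$. Suppose that $x^t=O(t)$ and $v^t\to v$ along a sequence $t\downarrow0$. Passing to a subsequence on which $x^t$ is always zero or never zero, we read off two facts from the definition.

(i) If $\varphi(x^t+d)-\varphi(x^t)\ge\langle v^t,d\rangle-\|d\|^2/(ct)$ for $\|d\|\le ct$, then $v\in\partial_l\varphi(0)$.

(ii) If $x^t$ is a nearest point of $U$ to $x^t+R_tv^t$, where $R_t\ge ct$, then $v\in N_l(U;0)$. Indeed, $x^t$ is then the unique nearest point to $x^t+\rho v^t$ for $0<\rho<ct$.

The set $\partial_l\varphi(0)$ is closed and is bounded by the Lipschitz constant. It is nonempty, by (i) applied to minimizers of $\varphi+\|\cdot\|^2/t$ on a small ball. Also $\partial_l(a\varphi)(0)=a\,\partial_l\varphi(0)$ for $a\ge0$. Applying these facts to $\pm\varphi$ gives:

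(iii) The set $\{(a,v)\in\mathbb R\times\mathbb R^n:v\in\partial_l(a\varphi)(0)\}$ is closed.

**Theorem 5.2 ([11, Theorem 3.8]).** *Let $f,g_1,\dots,g_m,h_1,\dots,h_p$ be locally Lipschitz on $\mathbb R^n$, and let $U$ be closed. Let $\bar x$ minimize $f$ locally subject to $g\le0$, $h=0$, $x\in U$. Suppose that the sets $C_j=h_j^{-1}(0)$, $1\le j\le p$, together with $U$, satisfy* (DIP) *at $\bar x$. Then there are $\lambda_0,\dots,\lambda_m\ge0$ and $\lambda_{m+1},\dots,\lambda_{m+p}\in\mathbb R$, not all zero, such that $\lambda_ig_i(\bar x)=0$ for $1\le i\le m$ and*
$$
0\in\lambda_0\partial_lf(\bar x)+\sum_{i=1}^m\lambda_i\partial_lg_i(\bar x)+\sum_{j=1}^p\partial_l(\lambda_{m+j}h_j)(\bar x)+N_l(U;\bar x).
$$

**Proof.** We may assume that $\bar x=0$, $f(0)=0$, and all inequalities are active. We may also assume that $0\notin\partial_l(\pm h_j)(0)$ for all $j$, since otherwise a single nonzero multiplier suffices. List the functions $f,g_i,h_j$ in this order as $\varphi_0,\dots,\varphi_{m+p}$, with a common Lipschitz constant $L$ near $0$.

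Fix $\varepsilon>0$. For $t>0$, put $r_i=(\varphi_i+t)^+$ if $i\le m$, and $r_i=\varphi_i$ if $i>m$. For $x,x_0,\dots,x_{m+p}\in\mathbb R^n$ and $u\in U$, let
$$
R=\Big(\sum_ir_i(x_i)^2+\sum_i\|x-x_i\|^2+\|x-u\|^2\Big)^{1/2}.
$$
Choose a minimizer $(x,(x_i),u)$ of the continuous coercive function $R+\varepsilon\|x\|$, and let $R_t$ be the value of $R$ there. Comparison with the origin gives $R_t+\varepsilon\|x\|\le t\sqrt{m+1}$. Thus $x$, $x_i$ and $u$ are $O(t)$.

*Step 1: We show that $\liminf_{t\downarrow0}R_t/t>0$.* Otherwise, along a sequence,
$$
\varphi_i(x)\le-t+o(t)\quad(i\le m),\qquad h(x)=o(t),\qquad d_U(x)=o(t).
$$
Points within $o(t)$ of $x$ then satisfy $f<0$ and $g<0$. By local minimality, they cannot lie in $U\cap\bigcap_jC_j$. So (DIP) gives an index $j$ and $c\in(0,1)$ such that $d_{C_j}(x)\ge2ct$ along a subsequence.

Let $y$ minimize $|h_j|+\|\cdot-x\|^2/t$. Then $\|y-x\|^2\le t|h_j(x)|=o(t^2)$. Hence $h_j$ has a constant sign $\sigma=\pm1$ on the closed ball of radius $ct$ about $y$. Along a further subsequence, $\sigma$ does not depend on $t$. For $\|d\|\le ct$, the minimality of $y$ gives
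$$
\sigma h_j(y+d)-\sigma h_j(y)\ge\langle2(x-y)/t,d\rangle-\|d\|^2/t .
$$
By (i), $0\in\partial_l(\sigma h_j)(0)$, a contradiction.

*Step 2: The multipliers.* For small $t$, the quantities
$$
\lambda_i=r_i(x_i)/R_t,\qquad v_i=(x-x_i)/R_t,\qquad\nu=(x-u)/R_t
$$
together form a unit vector, and $\lambda_i\ge0$ for $i\le m$. Minimality in $x$ gives $\|\nu+\sum_iv_i\|\le\varepsilon$. Minimality in $u$ shows that $u$ is a nearest point of $U$ to $u+R_t\nu$.

Next, $x_i$ minimizes $r_i^2+\|x-\cdot\|^2$. With $\Delta=\varphi_i(x_i+d)-\varphi_i(x_i)$, we have $r_i(x_i+d)^2\le(r_i(x_i)+\Delta)^2$. Expanding the squares gives, for $d$ in a fixed neighborhood of $0$,
$$
\lambda_i\Delta\ge\langle v_i,d\rangle-\frac{1+L^2}{2R_t}\|d\|^2. \tag{9}
$$
In particular, $\|v_i\|\le L|\lambda_i|$.

Let $(\bar\lambda,\bar v,\bar\nu)$ be a cluster point of these unit vectors as $t\downarrow0$. Step 1 and (ii) give $\bar\nu\in N_l(U;0)$. Also $\bar v_i\in\partial_l(\bar\lambda_i\varphi_i)(0)$. If $\bar\lambda_i=0$, this holds because $\bar v_i=0$. Otherwise, multiply (9) by $\bar\lambda_i/\lambda_i\to1$ and apply Step 1 and (i).

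Finally, take a cluster point as $\varepsilon\downarrow0$. By (iii) and the closedness of $N_l(U;0)$, we obtain a unit vector $(\lambda,v,\nu)$ with the same inclusions, signs and bounds, and with $\nu+\sum_iv_i=0$. If $\lambda=0$, then all $v_i=0$ and hence $\nu=0$, which is impossible. □
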